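# Sharp Limits to Predicting Extinctions from Unfeasible Fixed Points in Large Ecological Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the linear fixed point of a generalized Lotka-Volterra model is unfeasible, it has been proposed that the species with negative abundances are those that go extinct, and that their number is binomial, as long as they form a small fraction of the $S$ species. I find the exact range of validity of both statements for Gaussian interactions with any cross-diagonal correlation $\gamma$, equal carrying capacities, and an interaction strength that tends to zero, at any rate, as $S\to\infty$. The two sets of species coincide only up to about $(S\log S)^{1/3}$ extinctions, where the number of misclassified species is Poissonian. No rule based on the fixed point and on $o(S)$ terms of its Neumann series does asymptotically better. The binomial law survives up to $S^{2/3}$ extinctions for $\gamma\neq0$, and up to $(S\log S)^{2/3}$ for $\gamma=0$. Beyond $S^{2/3}$ extinctions, the scaling parameter of the linear fixed point no longer determines the distribution of their number.

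**Introduction.** The interactions in a large ecosystem are too numerous to be measured. Since May [1], they have been modelled by random matrices, and since Roberts [2] it has been understood that a fixed point must be feasible, with all abundances positive, as well as stable.

Two regimes of the random Lotka-Volterra model are well understood. When the interaction strength $\sigma$ is below $(2\log S)^{-1/2}$, all $S$ species coexist [3–5]. At fixed, moderate $\sigma$, a finite fraction goes extinct. The abundances then follow a truncated Gaussian, derived by cavity and generating-functional methods [6,7] and established by approximate message passing [8,9]. These limit theorems describe empirical distributions. They do not resolve sets of $o(S)$ species, so they do not say which species disappear between the two regimes.

Jacquod [10,11] recently proposed a simple answer. One solves the linear fixed-point equation, whose solution has Gaussian components [10,12], and declares extinct the species with negative abundances. Removing them shifts the other abundances by $O(S_e/S)$ on average, where $S_e$ is the number of extinctions. Ref. [10] infers that negative abundances and extinctions are in one-to-one correspondence for $S_e\ll S$, and that $S_e$ obeys a binomial law governed by a single parameter.

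Here I determine how far this picture can be pushed, for weak Gaussian interactions and equal carrying capacities. It is correct to leading order. However, the one-to-one correspondence and the binomial law both fail while $S_e/S$ still vanishes as a power of $S$, and they fail at different scales. I compute both crossover functions. I also prove that neither failure can be repaired within the approach, whether by a better rule for reading the fixed point or by a better scaling function.

**Model and Methodology.** The abundances obey
$$\dot N_i=N_i\Big(1-N_i-\sum_{j=1}^S A_{ij}N_j\Big),\qquad N_i(0)>0. \tag{1}$$
With $\mathbf 1$ the vector of ones, the interaction matrix is
$$A=\frac{\mu}{S}\mathbf 1\mathbf 1^T+\sigma G,\qquad \langle G_{ij}G_{kl}\rangle=\frac{\delta_{ik}\delta_{jl}+\gamma\,\delta_{il}\delta_{jk}}{S}, \tag{2}$$
where $G$ is centered and Gaussian. This is the ensemble of Ref. [10] with $k_i\equiv1$.

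*Standing assumptions.* The parameters $\mu>-1$ and $\gamma\in[-1,1]$ are fixed, $S\to\infty$, and $\sigma=\sigma_S>0$ tends to zero at an arbitrary rate.

I use a theorem of Takeuchi and Adachi [13, Thm. 3.2.1]. If the symmetric part of $1+A$ is positive definite, every solution of Eq. (1) converges to the unique vector $N^\infty$ with
$$N^\infty\ge0,\qquad (1+A)N^\infty-\mathbf 1\ge0,\qquad N^\infty\cdot\big[(1+A)N^\infty-\mathbf 1\big]=0. \tag{3}$$
Here the hypothesis fails with exponentially small probability. The linear fixed point is $N^*=(1+A)^{-1}\mathbf 1$, and the sets to be compared are
$$\mathcal E=\{i:N_i^\infty=0\},\qquad \mathcal N=\{i:N_i^*\le0\},\qquad S_e=|\mathcal E|.$$

The scaling parameter of Ref. [10] is $\eta=\overline N/\sqrt{2\Sigma_N}$, built from the average and variance of $N_i^*$. Closed forms for these moments are given in Ref. [11], and I derive what is needed below. One has
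$$2\eta^2=\frac1{\sigma^2m^2}-1,\qquad m=\frac{2}{1+\sqrt{1-4\gamma\sigma^2}},\qquad F=\frac{1-\operatorname{erf}\eta}{2}. \tag{4}$$
The predictions to be tested are that $\mathcal E=\mathcal N$ and that $S_e$ has the binomial law $\mathrm{Bin}(S,F)$.

To describe what any refinement of the linear theory can know, call a measurable vector-valued function $v(A)$ *covariant* if
$$v(OAO^T)=O\,v(A)\quad\text{for every orthogonal }O\text{ with }O\mathbf 1=\mathbf 1 .$$
Examples are $N^*$, every term $A^p\mathbf 1$ of its Neumann series, every product of $A$'s and $A^T$'s applied to $\mathbf 1$, and the linear fixed points at other values of $\sigma$ and $\mu$. An invariant scalar $c(A)$, such as a function of the spectrum, is encoded by $c(A)\mathbf 1$.

The proofs are in the Supplemental Information. They condition on covariant vectors and use the remaining rotational symmetry, in the spirit of Bolthausen's conditioning technique [14]. Rotational symmetry also yields lower bounds in learning theory [15]. The number of extinctions is handled by a cavity argument with controlled errors.

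**Extinction Statistics.** Two crossover parameters appear,
$$\lambda=\frac{2}{\sqrt\pi}\,\sigma SF^{3/2},\qquad \Lambda=(\gamma+\sigma^2)\sqrt{SF^3}. \tag{5}$$
All three theorems hold under the standing assumptions. The symbol $o_P(a)$ denotes a random variable whose ratio to $a$ tends to zero in probability.

**Theorem 1 (which species go extinct).** *If $\lambda\to\ell<\infty$, then $|\mathcal E\setminus\mathcal N|$ and $|\mathcal N\setminus\mathcal E|$ converge in law to independent Poisson variables of mean $\ell/2$. If $\lambda\to\infty$, both equal $\lambda/2+o_P(\lambda)$. In all cases,*
$$\mathbb P(\mathcal E=\mathcal N)=e^{-\lambda}+o(1).$$
*Moreover, each of the following events has probability $e^{-\lambda/2}+o(1)$:*

*(i) removing $\mathcal N$ leaves a community whose linear fixed point is feasible;*

*(ii) repeatedly removing all nonpositive abundances and solving again ends at $N^\infty$.*

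**Theorem 2 (no better rule exists).** *Let $\widehat{\mathcal E}$ be a set of species computed from $d=o(S)$ covariant vectors by an arbitrary measurable, possibly randomized, rule. Then*
$$\mathbb P(\widehat{\mathcal E}=\mathcal E)\le e^{-\lambda}+o(1).$$
*If $\lambda\to\infty$, the number of misclassified species satisfies $|\widehat{\mathcal E}\triangle\mathcal E|\ge\lambda-o_P(\lambda)$.*

**Theorem 3 (how many species go extinct).** *On an enlarged probability space there is a variable $\mathcal B$ with law $\mathrm{Bin}(S,F)$ such that*
$$S_e=\mathcal B-(\gamma+\sigma^2)SF^2+o_P\big(\sqrt{SF}+|\gamma+\sigma^2|SF^2\big). \tag{6}$$
*Consequently,*
$$\sup_n\big|\mathbb P(S_e\le n)-\mathbb P(\mathcal B\le n)\big|=\operatorname{erf}\big(|\Lambda|/\sqrt8\big)+o(1). \tag{7}$$

**Results and Discussion.** The predicted number of extinctions is $SF$. Since $\sigma^{-2}\sim2\log(1/F)$, the theorems give the following thresholds. The first is the known feasibility transition.

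| Property | Holds asymptotically if and only if | $\sigma^{-2}$ at threshold, to leading order |
|---|---|---|
| No extinction | $SF\ll1$ | $2\log S$ |
| $\mathcal E=\mathcal N$ | $SF\ll(S\log S)^{1/3}$ | $\frac43\log S$ |
| Binomial law, $\gamma\ne0$ | $SF\ll S^{2/3}$ | $\frac23\log S$ |
| Binomial law, $\gamma=0$ | $SF\ll(S\log S)^{2/3}$ | $\frac23\log S$ |

For $SF\sim t\,(S\log S)^{1/3}$, the correspondence holds with limiting probability $\exp(-\sqrt{3t^3/\pi})$, whatever $\gamma$ and $\mu$.

The exponent $1/3$ has a simple origin. The removed species act on each survivor with random signs, so the typical shift is much larger than the average shift calculated in Ref. [10]. For $\mu=0$ it is
$$\tau=\sqrt2\,\sigma^3\sqrt F. \tag{8}$$
The density of abundances near zero is about $F/\sigma^2$. Of order $SF\tau/\sigma^2$ species therefore lie close enough to zero to change sign, which is the scale of $\lambda$. Since $\lambda\ll SF$, they are a vanishing fraction of the extinct species, in agreement with the leading-order statement of Ref. [10].

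Theorem 2 holds because this shift is asymptotically a Gaussian noise independent of all the covariant vectors. Neither of its hypotheses can be dropped:

- The $S+1$ vectors $\mathbf 1,A\mathbf 1,\dots,A^S\mathbf 1$ almost surely determine $A$. Indeed, the determinant of the first $S$ is a nonzero polynomial on the ensemble, as one sees by taking $G$ tridiagonal in an orthonormal basis starting with $\mathbf 1/\sqrt S$.
- One non-covariant step beats the bound. Remove $\mathcal N$ and solve again. Declare extinct the remaining species with nonpositive abundance and the removed ones that cannot invade. For bounded $\lambda$, this gives $\mathcal E$ with probability tending to one (Section S6).

The lower bound also applies at fixed, small $\sigma$, where $\lambda\propto S$. For each $\epsilon>0$ there is $\sigma_0$ such that, at fixed $\sigma<\sigma_0$ and large $S$, every rule as in Theorem 2 makes at least $(1-\epsilon)\lambda$ errors with probability at least $1-\epsilon$. Otherwise a diagonal sequence would contradict the theorem.

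Finally, Theorem 3 limits single-parameter scaling. For $SF\gg S^{2/3}$ it gives
$$\frac{S_e-SF}{SF^2}\to-\gamma\qquad\text{in probability}.$$
Predator-prey communities lose more species than predicted, and communities with $\gamma>0$ lose fewer. Two ensembles with the same $S$ and $\eta$ but different $\gamma$ thus have asymptotically disjoint distributions of $S_e$. No law depending only on $S$ and $\eta$ describes both.

This statement concerns the parameter $\eta$ of the linear fixed point. It does not contradict the self-consistent equations of Refs. [6,7,9], whose expansion at small $F$ gives the same mean drift. Theorem 3 adds control of the actual count, down to its fluctuations, when $F$ vanishes with $S$.

**Conclusion.** For weak Gaussian interactions and equal carrying capacities, the signs of the linear fixed point are an asymptotically optimal predictor of extinctions among rules based on $o(S)$ covariant vectors. They identify the extinct species up to $(S\log S)^{1/3}$ extinctions. The binomial law holds up to $S^{2/3}$ extinctions, with a logarithmic gain at $\gamma=0$. I have not treated distributed carrying capacities or non-Gaussian interactions. I also give no convergence rates. Since $\sigma$ vanishes only logarithmically at the thresholds, the constants need not be accurate for a few hundred species.

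---

# Supplemental Information

## S1. Conventions and elimination of $\mu$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$L=\log S,\qquad \delta=L/\sqrt S,\qquad h=\sqrt2\,\eta .$$
Then $h\sim1/\sigma$ and $F=\Phi(-h)\sim\sigma\varphi(h)$. In particular, $F^a=o(\sigma^b)$ for all $a,b>0$, which I use repeatedly.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(S^{-K})$ for every $K$. In such statements, $o(\cdot)$ and $\sim$ refer to deterministic error bounds, uniform in the species index. Constants $C,c$ may change from line to line. I write $u_-=\max(-u,0)$ componentwise, $\bar u=S^{-1}\sum_iu_i$, and $P_V$ for the orthogonal projection on $V$.

It suffices to prove the theorems along subsequences on which $SF$, $\lambda$ and $\Lambda$ have limits, possibly infinite, and $F-S^{-3/4}$ has constant sign. **Sections S2–S7 assume $F\ge S^{-3/4}$.** This implies
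$$1/\sigma\le C\sqrt L,\qquad L^3/\sqrt S=o(\tau). \tag{S1}$$
Section S8 treats the other case.

The matrix $G$ is a linear combination of the symmetric and antisymmetric parts of a matrix $\Gamma$ of independent standard Gaussians, with $\|G\|\le2\|\Gamma\|/\sqrt S$. Its law is therefore invariant under orthogonal conjugation, and $\Omega=\{\|G\|\le5\}$ holds w.o.p. All deterministic estimates below are made on $\Omega$.

For a set $I$ of species, let $x^I=(1+\sigma G_{II})^{-1}\mathbf 1$, and let $y^I$ solve Eq. (3) with $A$ replaced by $\sigma G_{II}$. Both are extended by zero outside $I$. The superscript is dropped for the full community.

Substitution shows that the corresponding vectors at $\mu\ne0$ are $x^I/(1+\mu\bar x^I)$ and $y^I/(1+\mu\bar y^I)$. The residuals in Eq. (3) are divided by the same factors. These factors are positive for small $\sigma$, because both averages lie in $[0,(1-5\sigma)^{-1}]$. All sets in the theorems are thus independent of $\mu$. Covariance in $A$ is the same as covariance in $G$, so I set $\mu=0$.

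## S2. Consequences of rotational invariance

I use concentration of Haar measure [16, Thm. 5.17]. A function on $SO(n)$ that is 1-Lipschitz for the Hilbert-Schmidt norm deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$. For a fixed $n\times n$ matrix $K$, write $K^\circ=K-n^{-1}\operatorname{tr}K$. For unit vectors $u,v$ and Haar-distributed $O$, it follows that
$$\mathbb P\big(|u^TOK^\circ O^Tv|>t\|K^\circ\|\big)\le2e^{-cnt^2},\qquad \mathbb P(|u^TOv|>t)\le2e^{-cnt^2}. \tag{S2}$$

A matrix function is called covariant if $K(OGO^T)=OK(G)O^T$ whenever $O\mathbf 1=\mathbf 1$. It is *fully covariant* if this holds for all orthogonal $O$.

**Lemma 1.**

*(a) Given a finite family of covariant vectors, the conditional law of $G$ is invariant under conjugation by the orthogonal maps fixing $\mathbf 1$ and these vectors.*

*(b) Let $K$ be fully covariant and $u$ a deterministic unit vector. Then w.o.p. $u^TKu=S^{-1}\operatorname{tr}K+O(\delta\|K\|)$.*

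*(c) Let $K$ be fully covariant and $C_0\ge1$ fixed. Then w.o.p., simultaneously for all sets $T$ with $|T|\le C_0SF$,*
$$\|(K^\circ)_{TT}\|\le C\|K^\circ\|\sqrt F/\sigma,\qquad \|(K^\circ\mathbf 1)_T\|\le C\|K^\circ\|\sqrt{SF}/\sigma .$$

*(d) Let $\beta$ be a function of $x$ that is orthogonal to $\mathbf 1$ and $x$. For covariant $K$ and $v$, w.o.p.*
$$\beta^TK\beta=\|\beta\|^2\big(S^{-1}\operatorname{tr}K+O(\delta\|K\|)\big),\qquad |v\cdot\beta|\le\delta\|v\|\|\beta\| .$$

*Proof.* (a) Write $G=OG_0O^T$, where $G_0$ is a copy of $G$ and $O$ is an independent Haar matrix fixing $\mathbf 1$. Given $G_0$ and the vectors $v(G)=Ov(G_0)$, the matrix $O$ is uniform on a coset of their stabilizer.

(b) Conjugate $G$ by an independent Haar rotation and apply Eq. (S2).

(c) This is the usual net argument [18]. Let $n=\lceil C_0SF\rceil\ge S^{1/4}$. There are at most $(eS/n)^n$ sets of size $n$, and the unit sphere over each has a $1/4$-net of at most $9^n$ points. Apply Eq. (S2) with $t^2=C(n/S)\log(eS/n)\le CF/\sigma^2$, taking $u$ in the net and $v$ either in the net or equal to $\mathbf 1/\sqrt S$. For large $C$, the union bound is at most $e^{-n}$.

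(d) By (a), given $x$, one may conjugate $G$ by a Haar rotation of $\{\mathbf 1,x\}^\perp$. Apply Eq. (S2) in dimension $S-2$. Compressing $K$ to this subspace changes its trace by at most $2\|K\|$. ∎

## S3. Abundances at the linear fixed point

Let $R=(1+\sigma G)^{-1}$, so that $x=R\mathbf 1$. Define
$$s=\sigma^2m^2,\qquad q=\frac{m^2}{1-s},\qquad \Sigma=q-m^2,\qquad q_3=\frac{m^3}{(1-\gamma s)(1-s)^2}.$$
Note that $\Sigma\sim\sigma^2$ and $h^2=m^2/\Sigma=1/(\sigma^2q)$.

**Lemma 2.** *W.o.p., both $S^{-1}\operatorname{tr}R$ and $\bar x$ equal $m+O(\delta)$. Both $S^{-1}\operatorname{tr}R^TR$ and $\|x\|^2/S$ equal $q+O(\delta)$. Finally, $x^TRx/S=q_3+O(LS^{-1/4})$.*

*Proof.* For $\zeta\in[1,2]$, let $R_\zeta=(\zeta+\sigma G)^{-1}$, and let $R'_\zeta$ be the same matrix without species 1. Let $u^T$ and $v$ be the first row and column of $G$ without their diagonal entry. Block inversion gives
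$$(R_\zeta)_{11}=\big(\zeta+\sigma G_{11}-\sigma^2u^TR'_\zeta v\big)^{-1},\qquad R_\zeta e_1=(R_\zeta)_{11}\,(1,-\sigma R'_\zeta v).$$
Also, $R_\zeta$ differs from $R'_\zeta$, padded with zeros, by a rank-one matrix of bounded norm.

The Hanson-Wright inequality [17] implies that $|g^TKg-\operatorname{tr}K|\le L\sqrt S\|K\|$ w.o.p., for a fixed matrix $K$ and a standard Gaussian vector $g$ of dimension at most $2S$. Since $(u,v)$ is independent of the minor,
$$u^TR'_\zeta v=\gamma S^{-1}\operatorname{tr}R_\zeta+O(\delta),\qquad (R_1'v)\cdot(R'_\zeta v)=Q_\zeta+O(\delta),$$
where $Q_\zeta=S^{-1}\operatorname{tr}R^TR_\zeta$.

By Lemma 1(b), $\rho=S^{-1}\operatorname{tr}R_\zeta$ therefore satisfies $\rho=(\zeta-\gamma\sigma^2\rho)^{-1}+O(\delta)$. The map on the right is a contraction near $1/\zeta$. Hence $\rho=m_\zeta+O(\delta)$, where $m_\zeta$ is its fixed point and $m_1=m$. In the same way, $Q_\zeta=mm_\zeta(1+\sigma^2Q_\zeta)+O(\delta)$, so that
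$$Q_\zeta=\frac{mm_\zeta}{1-\sigma^2mm_\zeta}+O(\delta).$$

Take $\epsilon=S^{-1/4}$. The resolvent identity and $\partial_\zeta m_\zeta|_{\zeta=1}=-m^2/(1-\gamma s)$ give
$$S^{-1}\operatorname{tr}R^TR^2=\frac{Q_1-Q_{1+\epsilon}}{\epsilon}+O(\epsilon)=q_3+O(LS^{-1/4}).$$
Lemma 1(b), with the unit vector $\mathbf 1/\sqrt S$, turns the three traces into the statements about $x$. ∎

**Lemma 3.** *From $x$ and independent auxiliary variables, one can construct independent Gaussians $X_1,\dots,X_S$ of mean $m$ and variance $\Sigma$ such that w.o.p.*
$$\max_i|x_i-X_i|\le L^3/\sqrt S. \tag{S3}$$
*Moreover, w.o.p.*
$$\#\{i:x_i<\sigma^2\}\le CSF,\qquad \mathbf 1\cdot x_-\sim\sigma^2SF,\qquad \|x_-\|^2\sim2\sigma^4SF. \tag{S4}$$

*Proof.* The direction of $\tilde x=x-\bar x\mathbf 1$ is uniform in $\mathbf 1^\perp$. Multiply it by an independent chi variable with $S-1$ degrees of freedom, and add an independent standard Gaussian multiple of $\mathbf 1/\sqrt S$. The result $Z$ is a standard Gaussian vector. Set $X=m\mathbf 1+\sqrt\Sigma\,Z$.

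W.o.p., $\|\tilde x\|/\sqrt S=\sqrt\Sigma+O(\delta/\sigma)$, the chi variable is $\sqrt S(1+O(\delta))$, $|\bar Z|\le\delta$, and $\max_i|Z_i|\le L$. With $1/\sigma\le C\sqrt L$, this proves Eq. (S3).

The density of $X_i$ is
$$f(t)=f(0)\exp\Big(\frac{ht}{\sqrt\Sigma}-\frac{t^2}{2\Sigma}\Big),\qquad f(0)\sim\frac F{\sigma^2},\qquad \frac h{\sqrt\Sigma}\sim\frac1{\sigma^2}. \tag{S5}$$
Thus $\mathbb P(X_i<2\sigma^2)\le CF$ and $\mathbb E(X_i)_-^j\sim j!\,\sigma^{2j}F$ for $j=1,2$. Since $SF\ge S^{1/4}$, Bernstein's inequality, after truncating $|Z_i|$ at $L$, gives Eq. (S4) for $X$, with threshold $2\sigma^2$ in the count. Passing from $X_-$ to $x_-$ changes at most $CSF$ components, each by $o(\sigma^2)$. ∎

By Eqs. (8) and (S4), $\sigma\|x_-\|\sim\tau\sqrt S$.

## S4. The shift induced by extinctions

Set
$$r=S^{-1}\operatorname{tr}R,\qquad B=R/r-1,\qquad \xi=Bx_-,$$
with $B=0$ outside $\Omega$. The matrix $B$ is fully covariant and traceless, and $\|B\|\le C\sigma$.

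Let $w=(1+\sigma G)y-\mathbf 1$ and $z=y-rw$. Then $y=x+Rw$, and Eq. (3) gives $rw=z_-$. Hence
$$z=x+Bz_-,\qquad \mathcal E=\{i:z_i\le0\}. \tag{S6}$$

The community without $\mathcal N$ has a similar description. Put $x'=x^{\mathcal N^c}$, $w'=(1+\sigma G)x'-\mathbf 1$ and $z'=x'-rw'$. Since $w'$ is supported on $\mathcal N$,
$$z'=x+B(-z'1_{\mathcal N}). \tag{S7}$$
The set $\mathcal E'=\{i:z_i'\le0\}$ consists of the remaining species with nonpositive abundance and the removed species that cannot invade.

**Lemma 4.** *On $\Omega$, $\|y-x\|\le C\|x_-\|$. Let $\hat z$ be either $z$ or $z'$. W.o.p. there is a set $T$ with $|T|\le CSF$, containing every $i$ at which $x_i$, $\hat z_i$ or $x_i+\xi_i$ is nonpositive, such that*
$$\|(\hat z-x)_T\|\le C\sqrt F\,\|x_-\|,\qquad \|(\hat z-x-\xi)_T\|\le CF\|x_-\|. \tag{S8}$$

*Proof.* Eqs. (S6) and (S7) both read $\hat z=x+B\psi(\hat z)$, where $\psi$ is componentwise 1-Lipschitz and $\psi(x)=x_-$. Therefore $\|\hat z-x\|\le\|B\|(\|x_-\|+\|\hat z-x\|)$, which gives
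$$\|\hat z-x\|\le C\sigma\|x_-\|,\qquad \|\psi(\hat z)\|\le2\|x_-\|.$$
The first claim follows from $y-x=Rz_-/r$.

Let $T=\{x_i<\sigma^2\}\cup\{\hat z_i\le0\}\cup\{x_i+\xi_i\le0\}$. An index of $T$ outside the first set has $|\hat z_i-x_i|\ge\sigma^2$ or $|\xi_i|\ge\sigma^2$. By Eq. (S4),
$$|T|\le CSF+C\sigma^2\|x_-\|^2/\sigma^4\le CSF.$$
Lemma 1(c) gives $\|B_{TT}\|\le C\sqrt F$. Both $\psi(\hat z)$ and $x_-$ are supported on $T$, so
$$(\hat z-x)_T=B_{TT}\psi(\hat z),\qquad (\hat z-x-\xi)_T=B_{TT}\big(\psi(\hat z)-x_-\big).$$
The first identity proves the first bound. The second bound follows from $\|\psi(\hat z)-x_-\|\le\|(\hat z-x)_T\|$. ∎

## S5. The shift is invisible to covariant vectors

Let $\mathcal D$ be a family of $d=o(S)$ covariant vectors. Without loss of generality, it contains $\mathbf 1$ and $x$.

**Lemma 5.** *There are random vectors $g,\omega$ and a deterministic sequence $\epsilon_1\to0$ with the following properties. The vector $g$ is standard Gaussian and independent of $(\mathcal D,X)$. Given $X$, each $\omega_i$ is a mixture of centered Gaussians of variance at most one. W.o.p., for all $i$,*
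$$|x_i+\xi_i-X_i-\tau g_i|\le\epsilon_1\big(|X_i|+\tau+\tau|\omega_i|\big). \tag{S9}$$

*Proof. Step 1: construction of $g$.* Let $V=\operatorname{span}\mathcal D$ and $W=V+\mathbb Rx_-$. By Lemma 1(a), the law of $G$ given $\mathcal D$ is invariant under the orthogonal maps $O$ fixing $W$ pointwise. These maps send $\xi$ to $O\xi$. The direction $U$ of $P_{W^\perp}\xi$ is therefore conditionally uniform in $W^\perp$. With an independent standard Gaussian vector $g'$, set
$$g=P_Wg'+\|P_{W^\perp}g'\|\,U,$$
and set $g=g'$ if $P_{W^\perp}\xi=0$. Given $\mathcal D$ and the auxiliary variables of Lemma 3, $g$ is standard Gaussian. It remains to bound $e=\xi-\tau g$.

*Step 2: the norm of $e$.* Write $x_-=\alpha+\beta$, where $\alpha$ is the projection of $x_-$ on $V_2=\operatorname{span}(\mathbf 1,x)$. By Eq. (S4) and $\|\tilde x\|^2\sim\sigma^2S$, the coefficients of $\alpha$ along $\mathbf 1$ and $\tilde x$ are $O(\sigma^2F)$ and $O(F)$. Hence
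$$|\alpha_i|\le CF(1+|x_i|),\qquad \|\alpha\|\le C\sigma F\sqrt S=o(\|x_-\|). \tag{S10}$$

Lemma 2 gives $S^{-1}\operatorname{tr}B^TB=q/m^2-1+O(\delta)\sim\sigma^2$. Apply Lemma 1(d) to the covariant matrices $B^TB$, $B^TP_VB$, $P_V$ and $B$. With Eq. (S10) and $d=o(S)$, this yields in turn
$$\|\xi\|\sim\tau\sqrt S,\qquad \|P_V\xi\|=o(\|\xi\|),\qquad \|P_Vx_-\|=o(\|x_-\|),\qquad |x_-\cdot\xi|=o(\|x_-\|\|\xi\|).$$
By the third estimate, the unit vector of $W$ orthogonal to $V$ is $x_-/\|x_-\|+o(1)$. The others then give $\|P_W\xi\|=o(\tau\sqrt S)$ and $\|P_{W^\perp}\xi\|\sim\tau\sqrt S$. Since $\|P_Wg'\|=o(\sqrt S)$ and $\|P_{W^\perp}g'\|\sim\sqrt S$, w.o.p.
$$\|e\|=o(\tau\sqrt S). \tag{S11}$$

*Step 3: the components of $e$.* Decompose $e$ along $V_2$, along $\beta$, and along the orthogonal complement of $W_1=\operatorname{span}(\mathbf 1,x,x_-)$.

Let $v$ be $\mathbf 1/\sqrt S$ or $\tilde x/\|\tilde x\|$. Lemma 1(d), applied to $B^Tv$, and the independence of $g$ and $x$ give
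$$|v\cdot e|\le\|B\|\big(\|\alpha\|+\delta\|\beta\|\big)+\tau L\le C\tau\sqrt S\,\big(\sqrt F/\sigma+\delta\big).$$
Since $|v_i|\le C(1+|x_i|)/(\sigma\sqrt S)$, it follows that $|(P_{V_2}e)_i|\le o(\tau)(1+|x_i|)$.

By Eq. (S11), the component along $\beta$ is $o(\sigma)\beta$. By Eq. (S10) and $\sigma F=o(\tau)$, its $i$th entry is $o(|x_i|+\tau)$.

Finally, condition on $x$ only. For orthogonal $O$ fixing $W_1$ pointwise, the map $(G,g')\mapsto(OGO^T,Og')$ preserves the conditional law. It sends $W,\xi,g,e$ to $OW,O\xi,Og,Oe$. The direction of $P_{W_1^\perp}e$ is thus uniform in $W_1^\perp$; choose it at random if this vector vanishes. Multiply it by an independent chi variable with $\dim W_1^\perp$ degrees of freedom, and call the result $\omega$. Given $x$ and $X$, this vector is centered Gaussian with covariance $P_{W_1^\perp}$. By Eq. (S11), $P_{W_1^\perp}e=o(\tau)\,\omega$ w.o.p.

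Adding the three parts and using Eqs. (S1) and (S3) proves Eq. (S9). ∎

## S6. Negative abundances vs. extinctions

Define $\mathcal N_0=\{i:X_i\le0\}$ and $\mathcal E_0=\{i:X_i+\tau g_i\le0\}$. By Eq. (S5), the density of $Y=X_i/\tau$, divided by $\tau f(0)$, tends to one pointwise and is bounded by $e^{|Y|}$. Also,
$$\sqrt{2/\pi}\;S\tau f(0)\sim\lambda. \tag{S12}$$

**Lemma 6.** *The sizes of $\mathcal N\triangle\mathcal N_0$, $\mathcal E\triangle\mathcal E_0$ and $\mathcal E'\triangle\mathcal E_0$ are $o_P(\lambda)$.*

*Proof.* W.o.p., $\mathcal N\triangle\mathcal N_0\subset\{i:|X_i|\le L^3/\sqrt S\}$. The latter set has expected size at most
$$CL^3\sqrt S\,f(0)\le CL^4\sqrt S\,F. \tag{S13}$$
The left-hand side is $o(\lambda)$ by Eqs. (S1) and (S12).

Next, let $\epsilon=2\max(\epsilon_1,F^{1/8})$ and
$$\mathcal A=\big\{i:|X_i+\tau g_i|\le\epsilon(|X_i|+\tau+\tau|\omega_i|)\big\}.$$
If $i\in\mathcal A$, then either $|\omega_i|>\epsilon^{-1/2}(1+|Y|)$ or $|Y+g_i|\le2\epsilon^{1/2}(1+|Y|)$. Given $Y$, both probabilities tend to zero and are bounded by $Ce^{-Y^2/8}$. Dominated convergence gives $\mathbb E|\mathcal A|=o(S\tau f(0))=o(\lambda)$.

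For $i\notin\mathcal A$, Eq. (S9) shows that $x_i+\xi_i$ has the sign of $X_i+\tau g_i$ and modulus greater than $\epsilon\tau/2$. If $\hat z_i$ classifies species $i$ differently, then $i\in T$ and $|\hat z_i-x_i-\xi_i|>\epsilon\tau/2$. By Eq. (S8), the number of such species is at most
$$\frac{CF^2\|x_-\|^2}{\epsilon^2\tau^2}\le\frac{CSF^{7/4}}{\sigma^2}=o(\lambda).\qquad∎$$

For bounded $\lambda$, the three symmetric differences are thus empty with probability tending to one.

*Proof of Theorem 1.* The pairs $(X_i,g_i)$ are independent and identically distributed. By dominated convergence, each of the disjoint events $i\in\mathcal E_0\setminus\mathcal N_0$ and $i\in\mathcal N_0\setminus\mathcal E_0$ has probability asymptotic to
$$\tau f(0)\int_0^\infty\Phi(-t)\,dt=\frac{\tau f(0)}{\sqrt{2\pi}}\sim\frac{\lambda}{2S}.$$
The Poisson limit of the multinomial law, or Chebyshev's inequality if $\lambda\to\infty$, gives the counting statements for $(\mathcal E_0,\mathcal N_0)$. Lemma 6 transfers them to $(\mathcal E,\mathcal N)$ and to $(\mathcal E',\mathcal N)$.

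Event (i) is $\{\mathcal E'\subset\mathcal N\}$, so it has probability $e^{-\lambda/2}+o(1)$.

Event (ii) requires $\mathcal N\subset\mathcal E$, because removed species never return. This inclusion has probability $e^{-\lambda/2}+o(1)$, which settles the case $\lambda\to\infty$. For bounded $\lambda$, one has $\mathcal E'=\mathcal E$ with probability tending to one. If also $\mathcal N\subset\mathcal E$, the second round removes exactly $\mathcal E\setminus\mathcal N$, and the procedure ends at $y$. ∎

*Proof of Theorem 2.* Take $\mathcal D$ to contain the vectors used by the rule. Condition on $\mathcal D$, on $X$ and on the rule's internal randomness, so that $\widehat{\mathcal E}$ is fixed. The events $i\in\mathcal E_0$ are then independent, with probabilities $\Phi(-X_i/\tau)$.

Relative to $\mathcal E_0$, the errors of the rule are therefore independent, with probabilities at least $\Phi(-|X_i|/\tau)$. These are exactly the error probabilities of $\mathcal N_0$. Thus $|\widehat{\mathcal E}\triangle\mathcal E_0|$ stochastically dominates $|\mathcal N_0\triangle\mathcal E_0|$, which is binomial with mean $(1+o(1))\lambda$. Lemma 6 allows one to replace $\mathcal E_0$ by $\mathcal E$, and both claims follow. ∎

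## S7. The number of extinctions

The drift in Eq. (6) comes from the change in the mean square abundance.

**Lemma 7.** *W.o.p., $\|y\|^2-\|x\|^2\sim-2(\gamma+\sigma^2)\sigma^2SF$.*

*Proof.* Let $v=R^Tx=R^TR\mathbf 1$. Since $y=x+Rz_-/r$,
$$\|y\|^2-\|x\|^2=\frac2r\,v\cdot z_-+\frac{\|Rz_-\|^2}{r^2}.$$
By Eqs. (S4) and (S8), the last term is $(2+o(1))\sigma^4SF$. Lemma 1(c) gives $\|v_T\|\le C\sqrt{SF}/\sigma$, so
$$|v\cdot(z_--x_-)|\le C\sigma SF^{3/2}=o(\sigma^4SF).$$
Lemma 1(d) gives $|v\cdot\beta|\le CL\|x_-\|=o(\sigma^4SF)$.

It remains to compute $v\cdot\alpha=(P_{V_2}v)\cdot x_-$. Write $P_{V_2}v=\theta_1\mathbf 1+\theta_2x$. The coefficients are fixed by $\mathbf 1\cdot v=\|x\|^2$ and $x\cdot v=x^TRx$. By Lemma 2 and Eq. (S1), up to errors $o(\sigma^2)$,
$$\theta_2=\frac{q_3-qm}{\Sigma}=\frac{m(1+\gamma-\gamma s)}{(1-s)(1-\gamma s)},\qquad \theta_1=q-m\theta_2=-\frac{\gamma m^2}{(1-s)(1-\gamma s)}.$$
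Since $x\cdot x_-=-\|x_-\|^2$, Eq. (S4) gives
$$\frac{\|y\|^2-\|x\|^2}{SF}=-2\gamma\sigma^2(1+o(1))-(2+4\gamma+o(1))\sigma^4 .$$
This is the claim, both for fixed $\gamma\ne0$ and for $\gamma=0$. ∎

For $j\notin I$, define the cavity fields
$$a_j^I=1-\sigma G_{jI}x^I,\qquad b_j^I=1-\sigma G_{jI}y^I .$$

**Lemma 8.** *On $\Omega$, $x_j^{I\cup j}\le0$ if and only if $a_j^I\le0$, and $y_j^{I\cup j}=0$ if and only if $b_j^I\le0$. Moreover,*
$$\|x^{I\cup j}-x^I\|\le2|a_j^I|,\qquad \|y^{I\cup j}-y^I\|\le2|b_j^I| .$$

*Proof.* Let $M$ be the restriction of $1+\sigma G$ to $I\cup j$. Then $M(x^{I\cup j}-x^I)=a_j^Ie_j$. Since $(M^{-1})_{jj}>0$ and $\|M^{-1}\|\le2$, the statements about $x$ follow.

If $b_j^I\le0$, then $y^I$ solves Eq. (3) on $I\cup j$. Conversely, a solution on $I\cup j$ that vanishes at $j$ restricts to $y^I$, and then Eq. (3) requires $b_j^I\le0$.

In all cases, $y^I$ solves Eq. (3) on $I\cup j$ with $\mathbf 1$ replaced by $\mathbf 1-b_j^Ie_j$. For $u=y^{I\cup j}-y^I$, the two sets of complementarity conditions give $\frac12\|u\|^2\le u^TMu\le u_jb_j^I$. ∎

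*Proof of Theorem 3.* Put
$$D_i=1_{\{i\in\mathcal E\}}-1_{\{i\in\mathcal N\}},\qquad \Delta=-(\gamma+\sigma^2)F^2 .$$
Note that $|\Delta|\ge cF^2/L$. I show that
$$\mathbb E\Big(\sum_iD_i-S\Delta\Big)^2=o(SF+S^2\Delta^2). \tag{S14}$$
Failures of w.o.p. events contribute negligibly to all expectations below.

*First moment.* Let $|I|=n\in\{S-1,S-2\}$. The matrix $\sigma G_{II}$ belongs to the $n$-species ensemble with strength $\sigma\sqrt{n/S}$. This changes $h$ by a factor $1+O(1/S)$ and $F$ by a factor $1+o(1)$, so the previous lemmas apply to it.

Given $G_{II}$, the fields $a_j^I$ and $b_j^I$ are Gaussian with mean one. Their standard deviations are $1/h_x=\sigma\|x^I\|/\sqrt S$ and $1/h_y=\sigma\|y^I\|/\sqrt S$. By Lemmas 2 and 7, w.o.p.
$$h_x=h(1+O(\delta)),\qquad h_y-h_x\sim(\gamma+\sigma^2)\sigma F .$$
Since $\varphi(h)\sim F/\sigma$, it follows that
$$\Phi(-h_y)-\Phi(-h_x)\sim\Delta. \tag{S15}$$
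Lemma 8 then gives $\mathbb ED_1\sim\Delta$.

*Diagonal terms.* By Lemma 4, $\|y^I-x^I\|\le C\sigma^2\sqrt{SF}$. Hence, w.o.p., $|a_j^I-b_j^I|\le t:=L\sqrt F$. On $[-2t,2t]$, the conditional densities of both fields are w.o.p. bounded by
$$\hat f=\begin{cases}CLF,&F\le S^{-1/10},\\ C\sqrt L,&F>S^{-1/10}.\end{cases}$$
In the first case, $\mathbb ED_1^2\le Ct\hat f=o(F)$. In the second, $S\,\mathbb ED_1^2\le S=o(S^2\Delta^2)$.

*Off-diagonal terms.* Let $J=\{3,\dots,S\}$. For $j=1,2$, set
$$a_j=a_j^J,\qquad b_j=b_j^J,\qquad \widetilde D_j=1_{\{b_j\le0\}}-1_{\{a_j\le0\}}.$$
The rows $G_{1J}$ and $G_{2J}$ are independent of each other and of $G_{JJ}$. By Eq. (S15), $\mathbb E\widetilde D_1\widetilde D_2\sim\Delta^2$.

The variable $D_1$ is determined by $a_1^{J\cup2}$ and $b_1^{J\cup2}$. Row 1 is independent of the minor on $J\cup2$. Lemma 8 and the Gaussian tail bound therefore give, w.o.p.,
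$$|a_1^{J\cup2}-a_1|\le\delta|a_2|,\qquad |b_1^{J\cup2}-b_1|\le\delta|b_2|,$$
and likewise with 1 and 2 exchanged.

Let $M_j=\max(|a_j|,|b_j|)$, and suppose $D_1D_2\ne\widetilde D_1\widetilde D_2$. One of the products is nonzero, so for each of the two species a pair of fields straddles zero. This forces $M_1\le t+\delta M_2$ and $M_2\le t+\delta M_1$, hence $M_1,M_2\le2t$. In addition, one of the four fields changes sign when the other species is added, so its modulus is at most $2\delta t$. By conditional independence,
$$|\mathbb ED_1D_2-\mathbb E\widetilde D_1\widetilde D_2|\le C\delta t^2\hat f^2 .$$
For $F>S^{-1/10}$, this is at most $CL^4/\sqrt S=o(\Delta^2)$. For $F\le S^{-1/10}$, its product with $S^2$ is at most
$$CL^5S^{3/2}F^3\le CL^6\sqrt F\cdot\sqrt{SF}\cdot S|\Delta|=o(SF+S^2\Delta^2).$$
Expanding the square in Eq. (S14) and using exchangeability proves that equation.

*End of the proof.* Take $\mathcal B=|\mathcal N_0|$, which has law $\mathrm{Bin}(S,F)$. The bound (S13) is $o(\sqrt{SF})$ for $F\le S^{-1/10}$ and $o(S|\Delta|)$ otherwise. Since $S_e=|\mathcal N|+\sum_iD_i$, Eq. (6) follows.

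If $SF$ is bounded, Eq. (6) says that the integers $S_e$ and $\mathcal B$ agree with probability tending to one, and $\Lambda\to0$. If $SF\to\infty$, then $(\mathcal B-SF)/\sqrt{SF}$ is asymptotically standard normal, and $(S_e-SF)/\sqrt{SF}$ differs from it by $-\Lambda+o_P(1+|\Lambda|)$. The maximal difference of the distribution functions is therefore $2\Phi(|\Lambda|/2)-1+o(1)$, which is Eq. (7). ∎

## S8. Very few extinctions

It remains to treat $F<S^{-3/4}$, where $\lambda,\Lambda\to0$. All three theorems follow once $\mathcal E=\mathcal N$ and $|\mathcal N|=\mathcal B$ are shown to hold with probability tending to one. Note that $\mathcal E=\mathcal N$ implies $x'=y$ and $\mathcal E'=\mathcal E$.

Suppose first that $h^2>3L$. Lemma 8 and $\|x^I\|\le\sqrt S/(1-5\sigma)$ give
$$\mathbb P(x_1\le0)\le\Phi\big(-(1-5\sigma)/\sigma\big)+\mathbb P(\Omega^c)=o(1/S).$$
Also, $SF\to0$. With probability tending to one, $\mathcal N$ is therefore empty, $y=x$, and $\mathcal B=0$.

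Suppose now that $h^2\le3L$. The proofs of Lemma 2 and of Eq. (S3) use only $1/\sigma\le C\sqrt L$, so they remain valid. The bound (S13) tends to zero, hence $\mathcal N=\mathcal N_0$ with probability tending to one.

W.o.p., at most $CS^{1/4}$ of the $X_i$ are below $2\sigma^2$, so $\|x_-\|^2\le S^{0.3}$. Apply this and the deterministic first claim of Lemma 4 to $I=\{2,\dots,S\}$. One obtains $|a_1^I-b_1^I|\le LS^{-0.35}$ w.o.p. Within that distance of zero, the conditional density of $a_1^I$ is at most $CLF$. By Lemma 8,
$$\mathbb P(\mathcal E\ne\mathcal N)\le CS\cdot LS^{-0.35}\cdot LF+o(1)\le CL^2S^{-0.1}+o(1)\to0 .$$
This completes the proofs of Theorems 1–3. ∎
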